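\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,parskip,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}\newcommand{\ii}{\imath}
\newcommand{\R}{\mathbb{R}}\newcommand{\C}{\mathbb{C}}\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathbf{I}}
\newcommand{\mA}{\mathbf{A}}\newcommand{\mB}{\mathbf{B}}\newcommand{\mD}{\mathbf{D}}
\newcommand{\mE}{\mathbf{E}}\newcommand{\mF}{\mathbf{F}}\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}\newcommand{\mJ}{\mathbf{J}}\newcommand{\mK}{\mathbf{K}}
\newcommand{\mL}{\mathbf{L}}\newcommand{\mM}{\mathbf{M}}\newcommand{\mN}{\mathbf{N}}
\newcommand{\mO}{\mathbf{O}}\newcommand{\mP}{\mathbf{P}}\newcommand{\mQ}{\mathbf{Q}}
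\newcommand{\mR}{\mathbf{R}}\newcommand{\mT}{\mathbf{T}}\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}\newcommand{\mW}{\mathbf{W}}\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\hA}{\widehat{\mathbf{A}}}\newcommand{\hS}{\widehat{\mathbf{S}}}
\newcommand{\tO}{\widetilde{\mathbf{O}}}
\newcommand{\mPi}{\boldsymbol{\Pi}}\newcommand{\mGam}{\boldsymbol{\Gamma}}
\newcommand{\mOm}{\boldsymbol{\Omega}}\newcommand{\mDel}{\boldsymbol{\Delta}}
\newcommand{\mLam}{\boldsymbol{\Lambda}}\newcommand{\mTh}{\boldsymbol{\Theta}}
\DeclareMathOperator{\Cay}{Cay}\DeclareMathOperator{\diag}{diag}

\title{The query cost of garbage in a block encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
By the cosine-sine decomposition, a block encoding of a matrix $\mA$ is determined by $\mA$ up to two ``garbage'' unitaries. The quantum singular value transformation is blind to them, but a general algorithm might gain from knowing them. We determine the gain in query complexity, with controlled and inverse queries allowed.
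First, any algorithm making $T$ queries to the canonical (Halmos) block encoding of $\mA$ can be simulated to error $\eps\le\frac13$ with $O(T\log\log T+T/\eps)$ queries to an arbitrary block encoding of $\mA$. Among dimension-independent bounds, this is optimal for all $T$ and $\eps$. If $\|\mA\|\le1-\delta$, then $O(T\log\log\frac1\delta+\frac1{\sqrt\delta}\log\frac1\eps)$ queries suffice, improving the bound $O(\frac T\delta\log\frac T\eps)$ that follows from \cite{VG25}.
Second, no other choice of encoding avoids the $\log\log$. For every rule that assigns one block encoding to each matrix, and every large $T$, there are two matrices that can be told apart with $T$ queries to the assigned encodings, but need $\Omega(T\log\log T)$ queries to arbitrary ones.
\end{abstract}

\tableofcontents

\section{Introduction}

Quantum algorithms for linear algebra usually receive their input $\mA$ as a \emph{block encoding}, a unitary $\mU$ whose top-left block is $\mA$. Tang and Tian \cite{TT23} explain the quantum singular value transformation (QSVT) of \cite{GSLW19} through the Cosine-Sine (CS) decomposition of this unitary,
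\begin{equation}\label{eq:cs}
\mU=\begin{pmatrix}\mV_1&\\&\mV_2\end{pmatrix}
\begin{pmatrix}\mD_{11}&\mD_{12}\\\mD_{21}&\mD_{22}\end{pmatrix}
\begin{pmatrix}\mW_1&\\&\mW_2\end{pmatrix}^\dagger .
\end{equation}
Here $\mA=\mV_1\mD_{11}\mW_1^\dagger$ is a singular value decomposition, and the middle factor is determined by the singular values. The unitaries $\mV_2$ and $\mW_2$ can be anything, and we call them the \emph{garbage}. QSVT works because they cancel when $\mU$ and $\mU^\dagger$ alternate.

The same decomposition suggests a way to have no garbage. For square $\mA$, taking $\mV_2=\mW_1$ and $\mW_2=\mV_1$ gives the \emph{canonical block encoding}, or Halmos dilation \cite{Hal50},
\begin{equation}\label{eq:canonical}
\mR(\mA):=\begin{pmatrix}\mA&\sqrt{\id-\mA\mA^\dagger}\\ \sqrt{\id-\mA^\dagger\mA}&-\mA^\dagger\end{pmatrix}.
\end{equation}
This formula also makes sense for rectangular $\mA$, and for a scalar it is the reflection $\mR(x)$ of quantum signal processing. An algorithm that queries $\mR(\mA)$ has no cancellations to arrange. It can use all four blocks and interfere them as it likes. We ask how much this freedom is worth: \emph{does it matter which block encoding of $\mA$ an algorithm is given?}

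There is reason to expect a large gap. Suppose $\mU$ is a rotation of the plane by $\theta$, so $\mA=\cos\theta$. Then $\mR(\mA)$ contains $|\sin\theta|$, and approximating this function to error $\eps$ takes degree $\Theta(1/\eps)$. Replacing each of $T$ queries by an $\frac\eps T$-approximation therefore costs $\Theta(T^2/\eps)$ queries. We show that at constant error the true overhead is a factor of $\Theta(\log\log T)$.

\subsection{Our contributions}

\paragraph{Removing garbage from a whole algorithm.}
In Section~\ref{sec:upper}, we simulate any circuit making $T$ queries to $\mR(\mA)$, coherently and to error $\eps$, with $O(T\log\log T+T/\eps)$ queries to any block encoding of $\mA$ (Theorem~\ref{thm:main}). So one may design algorithms as if there were no garbage, and prove lower bounds using adversarial garbage, and lose only a $\log\log$ factor in either case.

The closest earlier result is due to Vasconcelos and Gily\'en \cite{VG25}; see also \cite{RCC23} for single-qubit oracles. Assuming $\|\mA\|\le1-\delta$, they implement one query to $\mR(\mA)$ with $O(\frac1\delta\log\frac1\eps)$ queries to $\mU$, which gives $O(\frac T\delta\log\frac T\eps)$ for $T$ queries. Under the same assumption we obtain $O(T\log\log\frac1\delta+\frac1{\sqrt\delta}\log\frac1\eps)$ (Theorem~\ref{thm:gap}). For constant $\delta$, this is $O(T+\log\frac1\eps)$. The improvement is in queries only. The circuit of \cite{VG25} uses $O(1)$ extra qubits, while we make no claim about space or gate counts.

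\paragraph{No choice of block encoding is free.}
In Section~\ref{sec:lower}, we show that Theorem~\ref{thm:main} is optimal in $T$ and $\eps$ jointly, in the worst case over circuits and dimensions (Theorem~\ref{thm:tight}). One might hope to avoid the $\log\log T$ by replacing \eqref{eq:canonical} with a better normal form, perhaps on many more qubits. Theorem~\ref{thm:rule} rules this out. For large $T$, \emph{every} rule that picks one block encoding for each matrix saves a factor of $\Omega(\log\log T)$ on some decision problem. The rule need not be continuous or respect any symmetry.

The $\log\log$ comes from operator theory. The absolute value is not operator Lipschitz \cite{Kat73}, and Aleksandrov and Peller \cite{AP11} proved the sharp estimate $\||\mX|-|\mY|\|=O(\tau\log\log\frac1\tau)$ for contractions at distance $\tau$. Our upper bound is an algorithmic form of their inequality. Our lower bound extends its sharpness from $|\mX|=\sqrt{\mX^\dagger\mX}$ to every way of choosing a factor of $\mX^\dagger\mX$.

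\subsection{Notation}

We write matrices in bold, and $\ii:=\sqrt{-1}$. The norm $\|\cdot\|$ is Euclidean for vectors and is the operator norm for matrices. A \emph{contraction} has norm at most $1$, and a \emph{reflection} is a Hermitian unitary. The \emph{Cayley transform} is $\Cay(x):=(1+\ii x)/(1-\ii x)$. On $\R$ it has modulus $1$, is $2$-Lipschitz, and satisfies $\Cay(-x)=\Cay(x)^{-1}$. We read $\log\log x$ as $1$ when $x\le e^e$. All hidden constants are universal.

\section{Garbage and the Cosine-Sine decomposition}\label{sec:upper}

\begin{quotation}
\textit{We call $v$ the catalyst of the transduction \dots\ because it helps in the transformation of $\xi$ into $\tau$, but is not changed in the process.}
\hfill---Belovs, Jeffery, and Yolcu, \cite{BJY24}
\end{quotation}

\subsection{Simulating the canonical block encoding}

Throughout, the input is a unitary $\mU\in\C^{d\times d}$ with top-left block $\mA\in\C^{r\times c}$. The dimensions are known and arbitrary.

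\begin{definition}
A \emph{query} to a unitary $\mV$ is an operator $(\id\otimes\mV^{\pm1})\oplus\id$, where the identities have any finite sizes. A \emph{circuit} is a product of queries and unitaries that do not depend on the input. A circuit $\mathcal B$ \emph{block encodes} $\mX$ if $\mX$ is its top-left block. It \emph{implements} a unitary $\mX$ \emph{with error $\eps$} if $\|\mathcal B\binom{\id}{\mathbf 0}-\binom{\mX}{\mathbf 0}\|\le\eps$.
\end{definition}

Thus an implementation must also return its workspace to the initial state, up to error $\eps$. The main results of this section are the following.

\begin{theorem}\label{thm:main}
Let $\mathcal A$ be a circuit making $T$ queries to $\mR(\mA)$, and let $\eps\in(0,\frac13]$. There is a circuit making
\[O\Big(T\log\log T+\frac T\eps\Big)\]
queries to $\mU$ which implements $\mathcal A$ with error $\eps$, for every $\mA$ and every block encoding $\mU$ of $\mA$.
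\end{theorem}

\begin{theorem}\label{thm:gap}
In the setting of Theorem~\ref{thm:main}, suppose we are promised that $\|\mA\|\le1-\delta$ for a known $\delta\in(0,1)$. Then $O(T\log\log\frac1\delta+\frac1{\sqrt\delta}\log\frac1\eps)$ queries suffice.
\end{theorem}

The proofs are in Section~\ref{ssec:proofs}, and they have three steps.
\begin{enumerate}
\item The sines in \eqref{eq:cs} are the absolute values of the eigenvalues of a Hermitian matrix $\mH$ that we can block encode. We reduce a query to $\mR(\mA)$ to a constant number of queries to $\mU$ and $\Cay(|\mH|)$.
\item We multiply the oracle by a formal variable $z$, so that a computation becomes a rational function of $z$. Its query cost is governed by the growth of this function near $z=1$, and growth rates add under composition.
\item We realize a rational approximation of $|x|$ with growth rate logarithmic in the number of scales that it resolves. Only about $\log T$ scales matter.
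\end{enumerate}

We use standard block encoding arithmetic \cite{GSLW19,TT23}. Part (c) below is robust oblivious amplitude amplification \cite{BCCKS15}. Appendix~\ref{app} explains the exact form we state.

\begin{fact}\label{fact:arith}
\begin{enumerate}
\item[(a)] Block encoded matrices can be multiplied, and their query costs add. Fixed contractions cost nothing. If finitely many $\mX_i$ each cost at most $N$ queries and $\sum_i|\lambda_i|\le\lambda$, then $\frac1\lambda\sum_i\lambda_i\mX_i$ costs $O(N)$ queries.
\item[(b)] If $\mH$ is Hermitian and $p\in\C[x]$ satisfies $|p|\le\frac14$ on $[-1,1]$, then $p(\mH)$ can be block encoded with $O(\deg p)$ queries to a block encoding of $\mH$.
\item[(c)] Let $\mV$ be unitary, $\|\widetilde\mV-\mV\|\le\eps$, and $\lambda=O(1)$. Then $O(1)$ queries to a block encoding of $\widetilde\mV/\lambda$ implement $\mV$ with error $O(\eps)$. This includes the case $\eps=0$.
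\end{enumerate}
\end{fact}

\subsection{Reduction to the sines}

Let $\mPi$ project $\C^d\oplus\C^d$ onto $\mathcal X:=\C^r\oplus\C^c$, and let $\mZ:=2\mPi-\id$. Define
\[
\mO:=\begin{pmatrix}&\mU\\\mU^\dagger&\end{pmatrix},\qquad
\mH:=\tfrac12(\mO-\mZ\mO\mZ),\qquad
\hA:=\begin{pmatrix}&\mA\\\mA^\dagger&\end{pmatrix},\qquad
\hS:=\sqrt{\id-\hA^2}.
\]
The reflection $\mO$ costs two queries to $\mU$, so from now on we count queries to $\mO$. Its compression to $\mathcal X$ is $\hA$, and $\mH=\mPi\mO(\id-\mPi)+(\id-\mPi)\mO\mPi$ is its off-diagonal part. Since $\mO^2=\id$, the matrix $\mH^2$ preserves $\mathcal X$ and acts there as $\id-\hA^2$. Hence
\begin{equation}\label{eq:even}
g(\mH)\text{ acts on }\mathcal X\text{ as }g(\hS),\quad\text{for every even function }g.
\end{equation}

\begin{lemma}\label{lem:reduce}
Let $\mE:=\Cay(\hS)$. Then $\mR(\mA)$ can be implemented exactly with $O(1)$ queries to $\mE$ and $\mO$.
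\end{lemma}

\begin{proof}
We have $\mE(\id+\hS^2)=(\id+\ii\hS)^2$, that is, $\mE(2\id-\hA^2)=\hA^2+2\ii\hS$. Therefore
\[
\hA+\ii\hS=\hA-\tfrac12\hA^2+\mE-\tfrac12\mE\hA^2 .
\]
Multiplying out the blocks also gives
\[
\mR(\mA)=\begin{pmatrix}\id_r&\\&-\ii\id_c\end{pmatrix}(\hA+\ii\hS)\begin{pmatrix}&-\ii\id_r\\\id_c&\end{pmatrix}.
\]
So Fact~\ref{fact:arith}(a) block encodes $\frac13\mR(\mA)$, and we apply Fact~\ref{fact:arith}(c) with $\eps=0$.
\end{proof}

\subsection{Transfer functions}\label{ssec:transfer}

We now introduce the variable $z$. The following is the transfer function, in the sense of linear systems theory, of a \emph{transducer} \cite{BJY24}. The three lemmas of this section are proved in Appendix~\ref{app}.

\begin{definition}
A \emph{transfer function} is a rational function of $z$, with square matrix values, of the form
\[
\mF(z)=\mP_{11}+z\mP_{12}\tO(\id-z\mP_{22}\tO)^{-1}\mP_{21}.
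\]
Here $\tO:=\id\otimes\mO$, and $\mP=(\mP_{ij})$ is a partitioned contraction that does not depend on $\mU$.
\end{definition}

\begin{lemma}\label{lem:closure}
Transfer functions satisfy $\|\mF(z)\|\le1$ for $|z|<1$. They include $z\mO$ and all fixed contractions. They are closed under products, direct sums, and compressions to fixed subspaces. If a partitioned transfer function has $\mF_{22}(0)=\mathbf 0$, then its \emph{feedback} $\mF_{11}+\mF_{12}(\id-\mF_{22})^{-1}\mF_{21}$ is a transfer function.
\end{lemma}

A transfer function that grows slowly near $z=1$ can be evaluated there with few queries.

\begin{lemma}\label{lem:evaluate}
Let $\mF$ be a transfer function, $W\ge0$, and $\rho,\eps\in(0,\frac12]$. There is a circuit making $O(W+\frac1\rho\log\frac1\eps)$ queries that block encodes a matrix $\widetilde\mF/\sqrt2$ with the following property. For every $\mU$ such that $\|\mF(z)\|\le e^{\rho W}$ on the disk $|z-1|\le\rho$, we have $\|\widetilde\mF-\mF(1)\|\le\eps$.
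\end{lemma}

\begin{remark}
The circuit in Lemma~\ref{lem:evaluate} is the catalyst-reuse circuit of \cite{BJY24} with non-uniform weights. With uniform weights its cost scales as $\eps^{-2}$. Weighted versions with logarithmic dependence on $\eps$ appear in \cite{ADSZZ26,BRSL26}, and we claim no novelty for that idea. We prove the form we need, in which $W$ is not multiplied by any function of $\eps$.
\end{remark}

Our transfer functions will come from resolvents. Given $f_0\in\R$, a real vector $v$, a real symmetric $\mM$ and a real reflection $\mJ$, define
\begin{equation}\label{eq:h}
h(z,x):=f_0-v^\top\Big(\mM+\frac{2z}{1+z^2}\,x\mJ+\ii\,\frac{1-z^2}{1+z^2}\,\id\Big)^{-1}v .
\end{equation}

\begin{lemma}\label{lem:cayley}
The rational function $z\mapsto\Cay(h(z,\mH))$ is a transfer function.
\end{lemma}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:gap}}\label{ssec:proofs}

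We want $h(1,x)\approx|x|$, with $h$ changing slowly in $z$. The key lemma provides this, and we prove it in Section~\ref{ssec:pencil}. Given $0<\eta\le\gamma\le\frac13$, call $x\in[-1,1]$ \emph{admissible} if $|x|\ge\gamma$ or if $\eta=\gamma$. Write $\kappa:=\log\log\frac1\gamma$.

\begin{lemma}\label{lem:pencil}
Let $0<\eta\le\gamma\le\frac13$ and $\mJ=(\begin{smallmatrix}&\id\\\id&\end{smallmatrix})$. For a suitable block size, there are $f_0\in\R$, a real vector $v=(v_1,0)$, and a real symmetric $\mM=\mM_1\oplus\mM_2$ such that $\mM+x\mJ$ is invertible for all real $x$, and the following hold.
\begin{enumerate}
\item[(a)] The function $f(x):=f_0-v^\top(\mM+x\mJ)^{-1}v$ is even and $4$-Lipschitz, and $|f(x)-|x||\le2\eta$ on $[-1,1]$.
\item[(b)] For admissible $x$, we have $\|(\mM+x\mJ)^{-1}v\|^2=O(\kappa)$ and $\|(\mM+x\mJ)^{-1}\|=O(1/\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proposition}\label{prop:one}
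Let $f$ be as in Lemma~\ref{lem:pencil}, and let $\rho:=c_0\gamma$ for a small universal $c_0>0$. There are transfer functions $\mB_0^\pm$ on $\mathcal X$ with $\mB_0^\pm(1)=\Cay(f(\hS))^{\pm1}$. If all eigenvalues of $\hS$ are admissible, then $\|\mB_0^\pm(z)\|\le1+O(\kappa\rho)$ for $|z-1|\le\rho$.
\end{proposition}

\begin{proof}
Define $h$ by \eqref{eq:h}. Conjugation by $\id\oplus-\id$ fixes $\mM$ and negates $\mJ$, and this matrix fixes $v$. So $h$ is even in $x$. By Lemmas~\ref{lem:closure} and~\ref{lem:cayley} and by \eqref{eq:even}, $\mB_0^+(z):=\Cay(h(z,\hS))$ is a transfer function.

Fix an admissible $x$, and let $\mX:=(\mM+x\mJ)^{-1}$ and $\xi:=\mX v$. For $|z-1|\le\rho$, the matrix inverted in \eqref{eq:h} is $\mX^{-1}+\mDel$ with $\|\mDel\|=O(\rho)$. For small $c_0$ we have $\|\mX\mDel\|\le\frac12$, so the resolvent identity gives
\[
\zeta:=h(z,x)-f(x)=\xi^\top\mDel(\id+\mX\mDel)^{-1}\xi,\qquad|\zeta|=O(\kappa\rho).
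\]
Since $\kappa\gamma=O(1)$, we can also ensure $|\zeta|\le\frac12$. As $f(x)$ is real, $|\Cay(f(x)+\zeta)|\le\frac{1+|\zeta|}{1-|\zeta|}\le1+4|\zeta|$. For $\mB_0^-$, repeat the argument with $(-f_0,v,-\mM,-\mJ)$, which replaces $f$ by $-f$.
\end{proof}

By Lemma~\ref{lem:reduce}, after changing $T$ and $\eps$ by constant factors, both theorems reduce to one task. We are given a circuit $\mV$ making at most $T$ queries to $\mE$ and $\mO$, where $T\ge3$, and we must implement it with error $O(\eps)$ using only $\mO$.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
The eigenvalues of $\hS$ are at least $\sqrt\delta$, so they are admissible for $\gamma:=\sqrt\delta/3$ and $\eta:=\min(\gamma,\eps/T)$. In $\mV$, replace each $\mE^{\pm1}$ by $\mB_0^\pm(z)$ and each $\mO$ by $z\mO$. The result is a transfer function $\mF$ with $\|\mF(1)-\mV\|\le4\eta T\le4\eps$. On $|z-1|\le\rho$ it satisfies
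\[\|\mF(z)\|\le(1+O(\kappa\rho))^T\le e^{O(\rho\kappa T)}.\]
Apply Lemma~\ref{lem:evaluate} with $W=O(\kappa T)$, and then Fact~\ref{fact:arith}(c).
\end{proof}

Without the promise we could take $\gamma=\eta=\eps/T$, but this would cost $\frac T\eps\log\frac1\eps$ queries. To get the optimal bound, we resolve scales only down to $1/T$ and treat the finer ones as rare corrections.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma=\eta=1/T$. Then every $x\in[-1,1]$ is admissible, $\kappa=\log\log T$, and $\rho=c_0/T$.

\textit{Expanding one query.} The function $g(x):=\Cay(|x|)-\Cay(f(x))$ is even, $10$-Lipschitz, and bounded by $4/T$ on $[-1,1]$. Jackson's theorem states that an $O(1)$-Lipschitz function on $[-1,1]$ is within $O(1/n)$ of a polynomial of degree $n$. So for $j\ge1$ there is a $q_j$ of degree at most $2^jT$ within $O(2^{-j}/T)$ of $g$. Set $q_0:=0$ and $p_j:=q_j-q_{j-1}$. Then $g=\sum_{j\ge1}p_j$, and for a universal $C_0$,
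\[|p_j|\le\lambda_j/4\ \text{ on }[-1,1],\qquad\text{where }\lambda_j:=C_02^{-j}/T.\]
By Fact~\ref{fact:arith}, a circuit with $O(2^jT)$ queries block encodes $p_j(\mH)/\lambda_j$. Replace $\mO$ by $z\mO$ in this circuit and compress the encoded block to $\mathcal X$. This gives a transfer function $\mB_j^+$ of norm at most $(1+\rho)^{O(2^jT)}$ on $|z-1|\le\rho$. Define $\mB_j^-$ in the same way from the complex conjugate of $p_j$. With $\lambda_0:=1$, \eqref{eq:even} gives
\[\mE^{\pm1}=\sum_{j\ge0}\lambda_j\mB_j^\pm(1).\]

\textit{Expanding the circuit.} Substitute this sum for each query to $\mE$ in $\mV$, and replace each direct use of $\mO$ by $z\mO$. We obtain $\mV=\sum_J\lambda_J\mF_J(1)$. Here $J=(j_t)$ has one index for each query to $\mE$, $\lambda_J:=\prod_t\lambda_{j_t}$, and each $\mF_J$ is a transfer function. The total weight is $\Lambda:=\sum_J\lambda_J\le(1+C_0/T)^T\le e^{C_0}$. Letting $w(J):=\sum_{t:j_t>0}2^{j_t}$, we have
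\begin{equation}\label{eq:growth}
\|\mF_J(z)\|\le\exp\big(O(\rho T(\kappa+w(J)))\big)\quad\text{for }|z-1|\le\rho.
\end{equation}

\textit{Discarding expensive terms.} Let $K:=1/\eps$, and draw $J$ with probability $\lambda_J/\Lambda$. The $j_t$ are independent and $\Pr[j_t=j]\le\lambda_j$. The probability that some $2^{j_t}$ exceeds $K$ is at most $\sum_{2^j>K}C_02^{-j}\le2C_0/K$. Let $w'$ be the sum of those terms of $w(J)$ that are at most $K$. Its mean is at most $C_0\log_2K$, and its variance is at most $\sum_{2^j\le K}C_02^j\le2C_0K$. Hence $\Pr[w'>K]\le\E[w'^2]/K^2=O(1/K)$, and so $\Pr[w(J)>K]=O(\eps)$. Since $\|\mF_J(1)\|\le1$, dropping all $J$ with $w(J)>K$ changes the sum by $O(\eps)$.

Finitely many terms remain. By \eqref{eq:growth} and Lemma~\ref{lem:evaluate}, each can be evaluated to error $\eps$ with $O(\kappa T+T/\eps+T\log\frac1\eps)$ queries. Their linear combination has weight at most $\sqrt2\Lambda=O(1)$, so parts (a) and (c) of Fact~\ref{fact:arith} finish the proof.
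\end{proof}

\subsection{Proof of Lemma~\ref{lem:pencil}}\label{ssec:pencil}

We discretize $|x|=\frac2\pi\int_0^\infty\frac{x^2}{t^2+x^2}\,dt$ at geometrically spaced nodes, a classical way to approximate $|x|$ in the spirit of \cite{New64}. The obvious choice of $\mM$ has $\|(\mM+x\mJ)^{-1}v\|^2$ as large as the number of scales. The reason is that, as a function of the scale, one half of this vector is a step and the other half is a bump. We balance them by taking half a derivative of the step and half an integral of the bump, an operation that leaves $\mJ$ unchanged. The tool for this is the square root of the prefix sum matrix, which is familiar from the theory of Schur multipliers \cite{Ben77}.

\begin{proof}[Proof of Lemma~\ref{lem:pencil}]
Let $\ell:=\lceil1/\eta\rceil$, $m:=\lceil\log\frac1\gamma\rceil$ and $m':=\lceil\log\frac1\eta\rceil$. The nodes are $t_k:=e^{k/\ell}$ for integers $-m'\ell<k\le m'\ell$. Define
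\[
f(x):=\frac2{\pi\ell}\sum_k\frac{t_kx^2}{t_k^2+x^2},\qquad
\alpha_k:=\frac{t_k^2}{t_k^2+x^2},\qquad
\beta_k:=\frac{xt_k}{t_k^2+x^2}.
\]

\textit{Approximation.} The error of a Riemann sum is at most the mesh times the total variation. So for a nonnegative unimodal $\varphi$, the sum $\frac1\ell\sum_k\varphi(t_k)$ is within $\frac2\ell\max\varphi$ of the integral of $\varphi(t)\frac{dt}t$ over $[e^{-m'},e^{m'}]$. Take $\varphi(t)=\frac{tx^2}{t^2+x^2}$ with $|x|\le1$. Its maximum is at most $\frac12$, and each omitted tail of the integral is at most $\eta$. Thus $|f(x)-|x||\le\frac2\pi\cdot3\eta\le2\eta$. Taking $\varphi(t)=\frac{|x|t}{t^2+x^2}$ instead gives, for all real $x$,
\begin{equation}\label{eq:beta}
\tfrac1\ell\|\beta\|_1\le\tfrac\pi2+1\le3 .
\end{equation}
Since $f'(x)=\frac4{\pi\ell}\sum_k\alpha_k\beta_k$ and $0\le\alpha_k\le1$, the function $f$ is $4$-Lipschitz.

\textit{A family of realizations.} Let $\mT:=\diag(t_k)$, let $\mathbf 1$ be the all-ones vector, and set
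\[
\mN(x):=\begin{pmatrix}\mT&x\id\\x\id&-\mT\end{pmatrix},\qquad
u:=\sqrt{\tfrac2{\pi\ell}}\,(\mT\mathbf 1,0),\qquad
f_0:=\tfrac2{\pi\ell}\sum_kt_k .
\]
The matrix $\mN(x)$ is a direct sum of $2\times2$ blocks, and the $k$th block squares to $(t_k^2+x^2)\id$. Hence $\mN(x)^{-1}u=\sqrt{2/(\pi\ell)}\,(\alpha,\beta)$ and $f(x)=f_0-u^\top\mN(x)^{-1}u$.

For any invertible real $\mGam$, the matrix $\mOm:=\mGam\oplus\mGam^{-\top}$ satisfies $\mOm^\top\mJ\mOm=\mJ$. Let $\mM:=\mOm^\top\mN(0)\mOm$ and $v:=\mOm^\top u$. Then $\mM+x\mJ=\mOm^\top\mN(x)\mOm$. So $\mM$ and $v$ have the required form, (a) holds, and
\begin{equation}\label{eq:twonorms}
\|(\mM+x\mJ)^{-1}v\|^2=\tfrac2{\pi\ell}\big(\|\mGam^{-1}\alpha\|^2+\|\mGam^\top\beta\|^2\big),\qquad
(\mM+x\mJ)^{-1}=\mOm^{-1}\mN(x)^{-1}\mOm^{-\top}.
\end{equation}
We take $\mGam$ to be a direct sum over three ranges of nodes, and bound \eqref{eq:twonorms} on each range separately. In each case, all vectors and matrices are restricted to that range.

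\textit{Low nodes, $t_k\le e^{-m}$.} Take $\mGam=\id$. This range is empty when $\eta=\gamma$, so we may assume $|x|\ge\gamma\ge e^{-m}$. Then $\frac1\ell\sum_k(\alpha_k^2+\beta_k^2)\le\frac1\ell\sum_kt_k^2/\gamma^2=O(1)$ and $\|\mN(x)^{-1}\|\le1/\gamma$.

\textit{High nodes, $t_k>1$.} Take $\mGam=\mT^{1/2}$. Then $\frac1\ell\sum_k(\alpha_k^2/t_k+t_k\beta_k^2)\le\frac1\ell\sum_k2/t_k\le2$. The inverse in \eqref{eq:twonorms} has blocks $\frac1{t_k^2+x^2}\big(\begin{smallmatrix}1&x\\x&-t_k^2\end{smallmatrix}\big)$, each of norm at most $2$.

\textit{Middle nodes, $e^{-m}<t_k\le1$.} These form $m$ groups of $\ell$ consecutive nodes, with group $j$ lying in $(e^{j-1-m},e^{j-m}]$. Accordingly we identify the space with $\R^m\otimes\R^\ell$. Let $\mL\in\R^{m\times m}$ be the lower triangular Toeplitz matrix of the Taylor coefficients of $(1-y)^{-1/2}$, which are $4^{-j}\binom{2j}j\le(j+1)^{-1/2}$. It has three properties.
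\begin{itemize}
\item $\mL^2$ is the lower triangular all-ones matrix.
\item $\|\mL^{-1}\|\le2$, because the coefficients of $(1-y)^{1/2}$ have absolute sum $2$.
\item Row $j$ has squared norm at most $1+\log j$, and each column has squared norm at most $1+\log m$.
\end{itemize}
Let $\mQ$ project $\R^\ell$ onto the constant vectors, and take
\[\mGam:=\mL\otimes\mQ+\id\otimes(\id-\mQ).\]

Let $\bar\alpha,\bar\beta\in\R^m$ be the vectors of group averages. The sequence $\alpha_k$ is nondecreasing and lies in $[0,1]$. So $\bar\alpha=\mL^2y$ with $\|y\|_1\le1$, and the oscillations of $\alpha$ within the groups sum to at most $1$. It follows that
\[
\tfrac1\ell\|\mGam^{-1}\alpha\|^2=\|\mL y\|^2+\tfrac1\ell\|\alpha-\bar\alpha\otimes\mathbf 1\|^2\le(1+\log m)+1 .
\]
By \eqref{eq:beta} we have $\|\bar\beta\|_1\le3$, and also $|\beta_k|\le1$. Hence
\[
\tfrac1\ell\|\mGam^\top\beta\|^2\le\|\mL^\top\bar\beta\|^2+\tfrac1\ell\|\beta\|^2\le9(1+\log m)+3 .
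\]
Both bounds are $O(\kappa)$.

For the inverse, write $\mN(x)^{-1}=(\mT\oplus\mT)^{-1/2}\,\mY\,(\mT\oplus\mT)^{-1/2}$, where $\mY$ is a contraction. The inverse in \eqref{eq:twonorms} then has norm at most the larger of $\|\mGam^{-1}\mT^{-1}\mGam^{-\top}\|$ and $\|\mGam^\top\mT^{-1}\mGam\|$. The first is at most $4e^m$. For the second, $\mT^{-1}\preceq\mD\otimes\id$ with $\mD:=\diag(e^{m+1-j})_{j=1}^m$, so
\[\mGam^\top\mT^{-1}\mGam\preceq\mL^\top\mD\mL\otimes\mQ+\mD\otimes(\id-\mQ).\]
Finally, $\|\mD\|=e^m$ and $\|\mL^\top\mD\mL\|\le\operatorname{tr}(\mL^\top\mD\mL)\le\sum_je^{m+1-j}(1+\log j)=O(e^m)$. Since $e^m=O(1/\gamma)$, this proves (b).
\end{proof}

\section{Garbage and triangular truncation}\label{sec:lower}

\begin{quotation}
\textit{It turns out that a Lipschitz function $f$ on $\R$ \dots\ does not have to be operator Lipschitz.}
\hfill---Aleksandrov and Peller, \cite{AP11}
\end{quotation}

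\subsection{Separating chosen and arbitrary block encodings}

An \emph{encoding rule} $\mG$ assigns to each $n\times n$ contraction $\mA$ a block encoding $\mG(\mA)$, whose size may be any function of $n$. We assume nothing else about $\mG$, not even measurability. The canonical block encoding is one example.

\begin{theorem}\label{thm:rule}
Let $\mG$ be an encoding rule, and suppose $\mu:=\min(T,1/\delta)$ exceeds a universal constant. For $n:=\lfloor\sqrt{\log\mu}\rfloor$, there are $n\times n$ matrices $\mA_0,\mA_1$ of norm at most $1-\delta$, with block encodings $\mU_0,\mU_1$ that are $2n\times2n$ reflections, such that:
\begin{enumerate}
\item[(a)] $T$ queries to $\mG(\mA_i)$ determine $i$ with certainty;
\item[(b)] distinguishing $\mU_0$ from $\mU_1$ with constant advantage takes $\Omega(T\log\log\mu)$ queries.
\end{enumerate}
\end{theorem}

The hard encodings use a single ancilla qubit, so the separation is not caused by the size of the garbage register. To prove the theorem, we examine the block of $\mG(\mA)$ below $\mA$. It is a factor of $\id-\mA^\dagger\mA$, and we show that no way of choosing such a factor is stable.

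For large $n$, set $K:=n^7$, $b_i:=(2K)^{-i}$, and $\mB_*:=\diag(b_1,\dots,b_n)$. Let $\mathcal N$ be the set of real matrices $\mB$ with $\|\mB-\mB_*\|\le b_n/2$. We prove the next lemma in Section~\ref{ssec:selection}.

\begin{lemma}\label{lem:selection}
Let $n$ exceed a universal constant, and let $0<\tau\le b_n^3$. Let $s:\mathcal N\to\C^{D\times n}$, for any $D$, be such that $s(\mB)$ depends only on $\mB^\top\mB$ and $s(\mB)^\dagger s(\mB)=\mB^\top\mB$. Then there are $\mB_0,\mB_1\in\mathcal N$ with
\[\|\mB_0-\mB_1\|\le\tau\qquad\text{and}\qquad\|s(\mB_0)-s(\mB_1)\|\ge\tfrac17\tau\log n .\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rule}]
Let $\tau:=30/(T\log n)$. Since $\log(1/b_n)=O(n\log n)=o(\log\mu)$, for large $\mu$ we have $\tau\le b_n^3$ and $\delta\le b_n^2/8$. Let $s(\mB)$ be the bottom-left block of $\mG(\sqrt{\id-\mB^\top\mB})$. By unitarity, $s$ satisfies the hypotheses of Lemma~\ref{lem:selection}. Take the resulting $\mB_0,\mB_1$ and set
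\[
\mA_i:=\sqrt{\id-\mB_i^\top\mB_i},\qquad
\mU_i:=\begin{pmatrix}\mA_i&\mB_i^\top\\\mB_i&-\sqrt{\id-\mB_i\mB_i^\top}\end{pmatrix}.
\]
Each $\mU_i$ is a reflection. The singular values of $\mB_i$ are at least $b_n/2$, so $\|\mA_i\|\le1-b_n^2/8\le1-\delta$.

For (b), note that $\|\mB_i\|\le\frac12$. The power series of $\sqrt{1-x}$ then shows that the diagonal blocks of $\mU_0-\mU_1$ have norm at most $\tau$, so $\|\mU_0-\mU_1\|\le2\tau$. By the triangle inequality, the two final states of an $N$-query circuit are within $2N\tau$ of each other. Constant advantage therefore requires $N=\Omega(1/\tau)=\Omega(T\log\log\mu)$.

For (a), we use the usual discrimination of two unitaries \cite{Aci01}. We have $\|\mG(\mA_0)-\mG(\mA_1)\|\ge\frac17\tau\log n\ge\pi/T$. So $\mG(\mA_0)^\dagger\mG(\mA_1)$ has a unit eigenvector $\psi$ with eigenvalue $e^{\ii\phi}$, where $\pi/T\le|\phi|\le\pi$. The convex hull of $\{e^{\ii k\phi}\}_{k=0}^T$ contains $0$, say with weights $w_k$. Using $T$ controlled queries, we prepare
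\[\sum_{k=0}^T\sqrt{w_k}\,|k\rangle\otimes\big(\mG(\mA_0)^\dagger\mG(\mA_i)\big)^k\psi .\]
The states for $i=0$ and $i=1$ have inner product $\sum_kw_ke^{\ii k\phi}=0$.
\end{proof}

\begin{remark}
Fix the error to be $\frac13$, suppose $\|\mA\|\le1-\delta$, and let $\min(T,1/\delta)$ be large. Theorems~\ref{thm:main}, \ref{thm:gap} and~\ref{thm:rule} together show that the worst-case cost of simulating $T$ canonical queries is $\Theta(T\log\log\min(T,\frac1\delta))$. The overhead is thus caused entirely by singular values close to $1$, that is, by the small sines in \eqref{eq:cs}.
\end{remark}

\subsection{Optimality of Theorem~\ref{thm:main}}

The term $T/\eps$ is already needed for scalars, by the classical argument that $|x|$ is hard to approximate. Both lower bounds apply even to simulations that only reproduce an acceptance probability.

\begin{theorem}\label{thm:tight}
For every $T\ge1$ and $\eps\in(0,\frac13]$, there are dimensions $r,c,d$ and an algorithm making $T$ queries to $\mR(\mA)$ with the following property. Any algorithm that matches its acceptance probability to within $\eps$, for every $\mA$ and every block encoding $\mU$ of $\mA$, makes $\Omega(T\log\log T+T/\eps)$ queries to $\mU$.
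\end{theorem}

\begin{proof}
For large $T$, Theorem~\ref{thm:rule} with $\mG=\mR$ and $\delta=1/T$ gives $\Omega(T\log\log T)$.

Next, let $\mU_\theta:=\big(\begin{smallmatrix}\cos\theta&\sin\theta\\\sin\theta&-\cos\theta\end{smallmatrix}\big)$ for $\theta\in[-\pi,\pi]$, a block encoding of $\cos\theta$. The matrix $\mR(\cos\theta)\diag(1,-1)$ is the rotation by $|\theta|$. Apply it $T$ times to $|0\rangle$, and accept on the outcome $|+\rangle$. The acceptance probability is $\frac12(1+g(\theta))$, where $g(\theta):=\sin(2T|\theta|)$. It takes both values $0$ and $1$, so a simulation needs at least one query.

An $N$-query algorithm accepts $\mU_\theta$ with a probability that is a trigonometric polynomial of degree at most $2N$. So $g$ is within $2\eps$ of a trigonometric polynomial of degree at most $n:=2\max(N,T)$. Let $V_n$ be the de la Vall\'ee Poussin operator. It multiplies the $k$th Fourier coefficient by a number in $[0,1]$, which is $1$ for $|k|\le n$ and $0$ for $|k|\ge2n$, and it has norm at most $3$ in the uniform norm. Hence $|g(0)-V_ng(0)|\le8\eps$. On the other hand, direct integration gives
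\[g(\theta)=-\sum_{k\ge1\text{ odd}}\frac{8T}{\pi(k^2-4T^2)}\cos(k\theta).\]
All coefficients with $k>n\ge2T$ have the same sign, so
\[8\eps\ge\sum_{k>2n\text{ odd}}\frac{8T}{\pi k^2}\ge\frac{4T}{3\pi n}.\]
Thus $\max(N,T)\ge T/(40\eps)$, and for $\eps<\frac1{40}$ this forces $N\ge T/(40\eps)$. For every $T$ and $\eps$, the largest applicable one of our three lower bounds gives the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:selection}}\label{ssec:selection}

If $s$ were differentiable at $\mB_*$, its derivative would nearly preserve entries above the diagonal, because $s^\dagger s=\mB^\top\mB$. It would nearly annihilate entries below the diagonal, because these can be absorbed by rotating $\mB$ on the left. So it would act like triangular truncation, whose norm is of order $\log n$ \cite{KP70}. Since $s$ is arbitrary, we replace the derivative with increments averaged over a grid, in the spirit of Bourgain's discretization theorem \cite{Bou87}.

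\begin{proof}[Proof of Lemma~\ref{lem:selection}]
Let $\omega$ be the supremum of $\|s(\mB)-s(\mB')\|$ over $\mB,\mB'\in\mathcal N$ with $\|\mB-\mB'\|\le\tau$. It suffices to show that $\omega\ge\frac15\tau(\log n-O(1))$, and we may assume $\omega\le n\tau$. Since $\mathcal N$ is convex,
\begin{equation}\label{eq:coarse}
\|s(\mB)-s(\mB')\|\le\omega\big\lceil\|\mB-\mB'\|/\tau\big\rceil\quad\text{for all }\mB,\mB'\in\mathcal N.
\end{equation}
Let $\mY:=\mB_*+\tau\mN$, where $\mN$ has independent entries, uniform on $\{0,\dots,K-1\}$. Call an integer matrix $\mM$ \emph{short} if $\sum_{ij}|\mM_{ij}|\le n^3$. Write $e_{ij}$ for the matrix units, and for short $\mM$ define
\[\mLam(\mM):=\E[s(\mY+\tau\mM)-s(\mY)],\qquad\mLam^{ij}:=\mLam(e_{ij}).\]
Every argument of $s$ below is within $O(nK\tau)$ of $\mB_*$, and so lies in $\mathcal N$. We use repeatedly that $\tau\le b_n^3$ and that $b_n$ decays faster than any power of $n$.

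\textit{Step 1: $\mLam$ is nearly linear.} Walk from $\mathbf 0$ to $\mM$ through short matrices, in at most $n^3$ steps of the form $\pm e_{ij}$. Up to its sign, each step contributes
\[\E[s(\mY+\tau\mM'+\tau e_{ij})-s(\mY+\tau\mM')]\]
for some short $\mM'$. The laws of $\mY+\tau\mM'$ and $\mY$ are within $n^3/K$ in total variation, and the increment has norm at most $\omega$. So this expectation is within $2n^3\omega/K$ of $\mLam^{ij}$. Summing over the steps,
\begin{equation}\label{eq:linear}
\Big\|\mLam(\mM)-\sum_{ij}\mM_{ij}\mLam^{ij}\Big\|\le\frac{2n^6\omega}K\le2\tau .
\end{equation}

The matrix $\mV:=s(\mB_*)\mB_*^{-1}$ is an isometry. In the next two steps we estimate the scalars $\theta_{ij}:=(\mV^\dagger\mLam^{ij})_{ij}$.

\textit{Step 2: $\theta_{ij}=\tau+O(\tau/n)$ for $i<j$.} Fix $\mY$, and let $\mY':=\mY+\tau e_{ij}$ and $\mDel:=s(\mY')-s(\mY)$. Subtracting the identities $s^\dagger s=\mB^\top\mB$ at $\mY'$ and at $\mY$ gives
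\[s(\mY)^\dagger\mDel+\mDel^\dagger s(\mY')=\tau(\mY^\top e_{ij}+e_{ji}\mY').\]
Replace $s(\mY)$ and $s(\mY')$ by $\mV\mB_*$ on the left, and $\mY$ and $\mY'$ by $\mB_*$ on the right. By \eqref{eq:coarse}, this introduces an error of $O(nK(\omega^2+\tau^2))=O(n^3K\tau^2)$. The $(i,j)$ entry then reads
\[b_i(\mV^\dagger\mDel)_{ij}+b_j\overline{(\mV^\dagger\mDel)_{ji}}=\tau b_i+O(n^3K\tau^2).\]
Divide by $b_i$, use $b_j/b_i\le1/(2K)$ and $\|\mDel\|\le n\tau$, and average over $\mY$.

\textit{Step 3: $\theta_{ij}=O(\tau/n)$ for $i>j$.} The average over $\mN_{ij}$ telescopes, so
\[\mLam^{ij}=\tfrac1K\,\E\big[s(\mY+K\tau e_{ij})-s(\mY)\;\big|\;\mN_{ij}=0\big].\]
Let $\mX:=\frac{K\tau}{b_j}(e_{ij}-e_{ji})$. Then $e^{\mX}$ is orthogonal, and $\mX\mB_*=K\tau(e_{ij}-\frac{b_i}{b_j}e_{ji})$. Expanding $e^{\mX}\mY=\mY+\mX\mB_*+\mX(\mY-\mB_*)+O(\|\mX\|^2)$, we find
\[\|e^{\mX}\mY-(\mY+K\tau e_{ij})\|\le\frac\tau2+O\Big(\frac{nK^2\tau^2}{b_n^2}\Big)\le\tau .\]
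Since $s(e^{\mX}\mY)=s(\mY)$, it follows that $\|\mLam^{ij}\|\le\omega/K\le\tau/n$.

\textit{Step 4: testing on the Hilbert matrix.} Let $\mM_{ij}:=\lceil n/(j-i)\rceil$ for $i\ne j$, with zero diagonal. This matrix is short. Hilbert's inequality states that the matrix with off-diagonal entries $1/(j-i)$ and zero diagonal has norm at most $\pi$. So $\|\mM\|\le\pi n+n\le5n$.

Let $\mD,\mD'$ be independent diagonal matrices of uniform random signs. By \eqref{eq:coarse} and \eqref{eq:linear} applied to $\mD\mM\mD'$, the matrix
\[\mD\,\mV^\dagger\Big(\sum_{ij}(\mD\mM\mD')_{ij}\mLam^{ij}\Big)\mD'\]
always has norm at most $5n\omega+2\tau$. Its expectation has entries $\mM_{ij}\theta_{ij}$. Testing against the all-ones vector and using Steps 2 and 3, we conclude that
\[
5n\omega+2\tau\ge\frac1n\Big|\sum_{ij}\mM_{ij}\theta_{ij}\Big|
\ge\tau\sum_{i<j}\frac1{j-i}-O(n\tau)\ge n\tau(\log n-O(1)).\qedhere
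\]
\end{proof}

\appendix
\section{Deferred proofs from Section~\ref{sec:upper}}\label{app}

\begin{proof}[Proof of Fact~\ref{fact:arith}]
Part (a) consists of the product and linear combination constructions of \cite[Section 4]{GSLW19}. The terms of a linear combination share their queries, because a direct sum of calls to the same oracle is a single query. For (b), split $p$ into real and imaginary parts, and split each into even and odd parts. Apply QSVT to four times each of these polynomials, and average the results using (a).

For (c), we may assume $\eps$ is small. Use (a) to increase $\lambda$ until $1/\lambda=\sin\frac\pi{2k}$ for an odd constant $k\ge3$. Apply the QSVT circuit for the signed Chebyshev polynomial $\sin(k\arcsin x)$, which has value $1$ and derivative $0$ at $1/\lambda$. The singular values of $\widetilde\mV$ are within $\eps$ of $1$. So the new top-left block has the singular vectors of $\widetilde\mV$ and singular values $1-O(\eps^2)$. It is within $O(\eps)$ of $\mV$, and by unitarity the block below it has norm $O(\eps)$.
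\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
Let $\mP$ act on $\mathcal H\oplus\mathcal L$. For $|z|<1$, the definition says that
\begin{equation}\label{eq:catalyst}
\mF(z)a=b\iff\mP(a,z\tO w)=(b,w)\ \text{ for some }w\in\mathcal L .
\end{equation}
Taking norms gives $\|b\|\le\|a\|$. Fixed contractions have $\mathcal L=\{0\}$, and $z\mO$ arises when $\mP$ swaps $\mathcal H$ and $\mathcal L$. For direct sums and compressions, apply the same operation to $\mP$. For a product $\mF\mF'$, extend $\mP$ and $\mP'$ by the identity to $\mathcal H\oplus\mathcal L\oplus\mathcal L'$ and multiply them. The claim then follows from \eqref{eq:catalyst}.

For feedback, let $\mathcal H=\mathcal H_1\oplus\mathcal H_2$. The block of $\mP$ from $\mathcal H_2$ to itself is $\mF_{22}(0)=\mathbf 0$. So for each $(a,y)\in\mathcal H_1\oplus\mathcal L$ there is a unique $u$ for which $\mP(a,u,y)$ has the form $(b,u,w)$. The map $(a,y)\mapsto(b,w)$ is a fixed linear contraction. By \eqref{eq:catalyst}, its transfer function sends $a$ to a vector $b$ with $\mF(z)(a,u)=(b,u)$ for some $u$. The Schwarz lemma gives $\|\mF_{22}(z)\|\le|z|<1$, so we can solve for $u$, and $b$ is the feedback applied to $a$.
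\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:evaluate}]
Write $\mF(z)=\sum_j\mF_jz^j$, where $\mF_0=\mP_{11}$ and $\mF_j=\mP_{12}\tO(\mP_{22}\tO)^{j-1}\mP_{21}$ for $j\ge1$. Let $n:=\lceil6/\rho\rceil$ and $N:=kn$, with $k\ge1$ chosen below. Let $X:=Y_0+Y_1+\dots+Y_k$ be a sum of independent variables, with $Y_0$ uniform on $\{0,\dots,N-1\}$ and the others uniform on $\{0,\dots,n-1\}$. Then $0\le X<2N$ and $\Pr[X=j]\le1/N$. Set
\[\widetilde\mF:=\E[\mF_0+\dots+\mF_X].\]

\textit{The circuit.} Work on $\mathcal H^{\oplus2N}\oplus\mathcal L$. For $j=0,\dots,2N-1$, apply $\mP$ to the $j$th copy of $\mathcal H$ together with $\mathcal L$, and then apply $\tO$ to $\mathcal L$. This product of fixed contractions and $2N$ queries can be block encoded. Its block from copy $i$ to copy $j$ is $\mF_{j-i}$ if $j\ge i$, and is zero otherwise. On the index of the copy, input the unit vector $(2N)^{-1/2}\sum_i|i\rangle$, and pair the output with $\sqrt N\sum_j\Pr[X=j]\langle j|$, which has norm at most $1$. The result is $\widetilde\mF/\sqrt2$.

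\textit{The error.} Let $\mathcal C$ be the boundary of the union of the disks $|z|\le1$ and $|z-1|\le\rho$. The rational function $\mF$ is bounded by $e^{\rho W}$ in the interior of this union, so it has no poles on the closed union. Taking residues at $0$ and $1$ gives
\[\mF(1)-\widetilde\mF=\frac1{2\pi\ii}\oint_{\mathcal C}\frac{\mF(z)\,\E[z^{-X}]}{z(z-1)}\,dz .\]
On $\mathcal C$ we have $1\le|z|\le\frac32$ and $|z-1|\ge\rho$. So $|\E[z^{-Y_0}]|\le1$, and for $i\ge1$,
\[|\E[z^{-Y_i}]|=\frac{|z|\,|1-z^{-n}|}{n|z-1|}\le\frac\rho{2|z-1|}\le\frac12 .\]
The error is therefore at most $2^{-k}e^{\rho W}\oint_{\mathcal C}\rho\,|z-1|^{-2}|dz|=O(2^{-k}e^{\rho W})$. Some $k=O(\rho W+\log\frac1\eps)$ makes this at most $\eps$, and then $N=O(W+\frac1\rho\log\frac1\eps)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cayley}]
We apply feedback twice. All functions involved are rational, so it is enough to check identities for real $z\in(0,1)$. We omit tensor factors of $\id$ on $f_0$, $v$ and $\mM$.

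Let $\mK:=\mJ\otimes\mH$ and $\mK_z:=\frac{2z}{1+z^2}\mK+\ii\frac{1-z^2}{1+z^2}\id$. Let $\mQ$ be the matrix $(\mJ\otimes\mO)\oplus(-\mJ\otimes\mZ\mO\mZ)$, conjugated by a Hadamard gate on the index of the two summands. Then $\mQ$ is a reflection with $\mQ_{11}=\mK$, and $\ii z(\id\oplus-\id)\mQ$ is a transfer function that vanishes at $0$. From $\mQ^2=\id$ we get $\mQ_{12}\mQ_{22}=-\mK\mQ_{12}$ and $\mQ_{12}\mQ_{21}=\id-\mK^2$. So the feedback of this transfer function is
\[
\mTh(z):=\ii z\mK+z^2\mQ_{12}(\id+\ii z\mQ_{22})^{-1}\mQ_{21}
=(z^2\id+\ii z\mK)(\id-\ii z\mK)^{-1}=\Cay(\mK_z).
\]

Next let $\mX:=\big(\begin{smallmatrix}f_0&v^\top\\v&\mM\end{smallmatrix}\big)$, so that $\Cay(\mX)$ is a fixed unitary. Consider the transfer function $\mF(z):=(\id\oplus\mTh(z))\Cay(\mX)$, which has $\mF_{22}(0)=\mathbf 0$. The imaginary part of $\mK_z$ is positive definite. Hence $\mM+\mK_z$ is invertible, and
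\[\mathbf h:=h(z,\mH)=f_0-v^\top(\mM+\mK_z)^{-1}v\]
has positive semidefinite imaginary part. In particular $\id-\ii\mathbf h$ is invertible.

For any vector $p$, let $q:=-(\mM+\mK_z)^{-1}vp$, so that $\mX(p,q)=(\mathbf hp,-\mK_zq)$. Since $\Cay(\mX)(\id-\ii\mX)=\id+\ii\mX$,
\[
\Cay(\mX)\big((\id-\ii\mathbf h)p,\ (\id+\ii\mK_z)q\big)=\big((\id+\ii\mathbf h)p,\ (\id-\ii\mK_z)q\big).
\]
The matrix $\mTh(z)$ returns the second component to $(\id+\ii\mK_z)q$. So the feedback of $\mF$ maps $(\id-\ii\mathbf h)p$ to $(\id+\ii\mathbf h)p$ for every $p$, and it equals $\Cay(h(z,\mH))$.
\end{proof}

\end{document}
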